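# Structural Stability Forces Message Passing: A Converse for Generative Modeling of Signals on Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are used to generate graph signals because they are permutation equivariant and stable to structural errors. We prove a converse on dense random graphs, including Wigner, Erdős–Rényi and white sample covariance models. Consider any equivariant generator that is Lipschitz in its Gaussian seed and, in spectral norm, in the graph, with size-independent constants. As the graph grows, a GNN of depth $K$ and bounded width reproduces its samples with root-mean-square error per node $O(\Gamma/K)$, where $\Gamma$ is the structural stability constant. On Wigner graphs this rate is optimal for $K$-hop networks within a factor of eight. For an arbitrary nominal graph with Gaussian estimation noise, we also show that a bounded generator that is merely uniformly continuous in spectral norm is approximately determined by a bounded number of graph shifts. Finally, we show that Wasserstein stability of the generated distribution alone does not imply approximation by GNNs.

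## 1. Introduction

A generative model turns a random seed into a sample from a target distribution. When the sample is a graph signal, the model also takes the graph as an input. Topological Schrödinger bridges and flow matching do so through a drift that adds a learned GNN to a reference graph filter [5, 6].

Graphs are estimated and their nodes are numbered arbitrarily, so such a model should be structurally stable and permutation equivariant. Graph filters and GNNs have both properties [4]. Schmidt and Mateos showed that generative dynamics inherit them, and used the resulting Wasserstein bounds to design reference filters [1–3]. Their argument [1, Thm. 1] needs only an equivariant, stable and one-sided Lipschitz drift. It therefore seems to leave room for richer models, built from attention, eigenvectors or subgraph counts. We ask whether any such model can generate something that a GNN cannot, while remaining stable.

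Earlier results do not settle this question. Universality theorems for GNNs assume continuity in a topology that is itself defined through message passing [7]. On Wigner matrices, iterative algorithms expand into polynomials indexed by trees [8, 10]. Montanari and Wein showed that trees attain the best error among constant-degree polynomials for rank-one estimation [9]. Stability has also been used to bound what algorithms can optimize or sample in spin glasses [11, 12]. These works either start from an iterative algorithm or compare performance on one task. They do not approximate the output of an arbitrary stable map.

We give such an approximation. Section 3 first shows that, under Gaussian graph noise, a bounded and spectrally stable generator is approximately determined by boundedly many graph shifts (Theorem 1). It then shows that equivariance and Lipschitz stability eliminate every polynomial that is not a tree, and limit the height of the trees that remain. Section 4 deduces the main result, an $O(\Gamma/K)$ approximation by GNNs on the random graphs of Section 2.3 (Theorem 2), and applies it to generative dynamics. Section 5 shows that the rate is sharp and that distributional stability is not enough. Section 6 concludes.

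## 2. Preliminaries

### 2.1 Graph Signal Processing

A graph on $N$ nodes is represented by a symmetric graph shift operator (GSO) $\mathbf L$. A *graph shift* is a product $\mathbf L\mathbf v$. A signal with $q$ channels is a matrix $\mathbf x\in\mathbb R^{N\times q}$ with rows $x_i$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A GNN of depth $K$ and order $P$ is
$$
\mathbf z^0=\sigma_0(\mathbf x),\qquad \mathbf z^k=\sigma_k\Big(\sum_{p=0}^P\mathbf L^p\mathbf z^{k-1}\mathbf\Theta_{kp}\Big),\qquad \Psi(\mathbf x;\mathbf L)=\mathbf z^K\boldsymbol\theta .
$$
Each $\sigma_k$ is a Lipschitz map applied to every row, and $\boldsymbol\theta$ is the read-out. For $P=1$ we call $\Psi$ a $K$-hop network.

For random signals let $\|\mathbf u\|_N^2:=\mathbb E\|\mathbf u\|^2/N$, and write $\mathbf u\approx\mathbf v$ if $\|\mathbf u-\mathbf v\|_N\to0$ as $N\to\infty$. We say that $\mathbf u$ is *approximable* by a class if $\limsup\|\mathbf u-\mathbf v\|_N$ can be made arbitrarily small with $\mathbf v$ in that class.

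### 2.2 Stability of Generators

Let $\mathcal L$ be the set of GSOs with spectrum in a fixed interval $[\lambda_-,\lambda_+]$. The seed $\mathbf x\in\mathbb R^{N\times q}$ is standard Gaussian.

**Definition 1.** A sequence of maps $\Phi=\Phi_N:\mathbb R^{N\times q}\times\mathcal L\to\mathbb R^N$ is a *$(\Gamma,\Lambda)$-stable generator* if:

1. $\Phi(\mathbf P^\top\mathbf x;\mathbf P^\top\mathbf L\mathbf P)=\mathbf P^\top\Phi(\mathbf x;\mathbf L)$ for all permutations $\mathbf P$;
2. $\Phi(\cdot;\mathbf L)$ is $\Lambda$-Lipschitz and $\|\Phi(\mathbf 0;\mathbf L)\|\le\Lambda\sqrt N$;
3. for all $\mathbf x$ in a closed, convex, permutation-invariant set $\mathcal X_N$ whose probability tends to one,
$$
\|\Phi(\mathbf x;\tilde{\mathbf L})-\Phi(\mathbf x;\mathbf L)\|\le\Gamma\sqrt N\,\|\tilde{\mathbf L}-\mathbf L\|_2\qquad(\mathbf L,\tilde{\mathbf L}\in\mathcal L).\tag{1}
$$

No architecture, running time or relation between different sizes is assumed. Every fixed GNN is a stable generator, with $\mathcal X_N=\{\|\mathbf x\|\le2\sqrt{qN}\}$.

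If $\lambda_->0$, then (1) is equivalent, up to constants, to stability under the relative model $\tilde{\mathbf L}=\mathbf L+\frac12(\mathbf{EL}+\mathbf{LE})$ of [1, 4]. Indeed, $\mathbf E=2\int_0^\infty e^{-s\mathbf L}(\tilde{\mathbf L}-\mathbf L)e^{-s\mathbf L}ds$, so
$$\lambda_-\|\mathbf E\|_2\le\|\tilde{\mathbf L}-\mathbf L\|_2\le\lambda_+\|\mathbf E\|_2 .$$
Second-order remainders disappear on integrating along a segment. Optimizing over node labels changes nothing, because for small perturbations the optimal permutation is an automorphism of $\mathbf L$.

### 2.3 Random Graphs

Let $\mathbf W$ be symmetric with zero diagonal and $W_{ij}=\xi_{ij}/\sqrt N$. The $\xi_{ij}$, $i<j$, are i.i.d., subgaussian, centered, of unit variance and independent of $\mathbf x$. We consider random GSOs $\mathbf L\in\mathcal L$ such that
$$
\|\mathbf L-\varphi(\mathbf W)-\mathbf C(\mathbf x)\|_2\to0\ \text{ in probability},\qquad C_{ij}(\mathbf x)=\kappa(x_i,x_j)/N.\tag{2}
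$$
The function $\varphi$ is smooth and bounded, and is strictly monotone on an interval $I=[-2-\eta,2+\eta]$ with $\eta>0$. The kernel $\kappa$ is bounded, symmetric and measurable. The channels of $\mathbf x$ on which it depends are observed node attributes. We assume $\varphi(I)\pm\sup|\kappa|\subset[\lambda_-,\lambda_+]$.

Let $\ell$ be the spectral-norm Lipschitz constant of $\varphi$ on matrices with spectrum in $I$. It is finite by Fourier inversion, and equals the absolute slope if $\varphi$ is affine on $I$. The model includes the following graphs, with the spectrum clipped on an event of vanishing probability.

- **Erdős–Rényi graphs.** For adjacency matrix $\mathbf A$ and fixed edge probability $p$, take the centered operator $\mathbf L=c\mathbf I-(\mathbf A-p\mathbf 1\mathbf 1^\top)/\sqrt{Np(1-p)}$. Then $\varphi(\lambda)=c-\lambda$ on $I$.
- **Block models with observed labels.** Use the same GSO with edge probabilities $p-\kappa(x_i,x_j)\sqrt{p(1-p)/N}$. Couple the graph edgewise to the previous one. The centered difference has norm $o(\sqrt N)$ by the matrix Bernstein inequality.
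- **Sample covariance graphs** of $N/\gamma$ white Gaussian samples, with $\gamma<1$. Their eigenvectors are Haar distributed, so they can be coupled to equal those of a Gaussian orthogonal ensemble matrix. Then (2) holds with the monotone map $\varphi$ from the semicircle law to the Marchenko–Pastur law [15]. This map extends smoothly past $\pm2$, because both densities have square-root edges.

We use two standard facts. First, $\|\mathbf W\|_2\to2$ in probability, with bounded moments [15]. Second, polynomials $f$ of bounded degree in independent variables, drawn from finitely many laws with all moments finite, satisfy $\|f\|_{L^4}\le C\|f\|_{L^2}$ (hypercontractivity [16]). Hence, for equivariant polynomial signals of bounded degree and bounded $\|\cdot\|_N$, the relation $\approx$ is preserved by entrywise products. It is also preserved by multiplication with any matrix whose spectral norm has bounded moments.

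## 3. Consequences of Stability

### 3.1 Problem Formulation

Given a stable generator $\Phi$, we seek a GNN $\Psi$ of size independent of $N$ such that $\|\Phi-\Psi\|_N$ is small. Both receive the same seed, so this also controls the Wasserstein distance between their laws on $\mathbb R^N$. We first study what structural stability implies by itself, and then add equivariance. The proof of Theorem 2 does not rely on Section 3.2.

### 3.2 Few Graph Shifts

A *modulus* is a nondecreasing function $\omega$ with $\omega(0+)=0$. The next lemma finds an influential direction. Its proof uses flattening bounds as in [17], and an ultraproduct in the spirit of [18].

**Lemma 1.** *For every modulus $\omega$ and $\delta>0$ there are $k_0,n_0,c>0$ with the following property. Let $n\ge n_0$, and let $f:\mathbb R^{n\times n}\to\mathbb R^{2n}$ satisfy $\|f\|\le1$ and $\|f(\mathbf X)-f(\mathbf X')\|\le\omega(\|\mathbf X-\mathbf X'\|_2/\sqrt n)$. Suppose that $\mathbb E\|f-\mathbb Ef\|^2\ge\delta$ for standard Gaussian $\mathbf X$. Then there is a unit vector $\mathbf v$ such that, in an orthonormal basis containing $\mathbf v$, the Hermite terms of $f$ of degree at most $k_0$ that involve $\mathbf{Xv}$ or $\mathbf X^\top\mathbf v$ have squared norm greater than $c$.*

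*Proof.* Let $f_k$ be the Hermite component of degree $k$. If $\mathbf X'$ has correlation $\rho$ with $\mathbf X$, then
$$2\sum_k(1-\rho^k)\|f_k\|_{L^2}^2=\mathbb E\|f(\mathbf X)-f(\mathbf X')\|^2 .$$
The right side tends to zero uniformly as $\rho\to1$, because $\mathbb E\|\mathbf X-\mathbf X'\|_2\le2\sqrt{2(1-\rho)n}$. So there is $k_0=k_0(\omega,\delta)$ such that $\|f_k\|_{L^2}^2\ge\delta/(2k_0)$ for some $1\le k\le k_0$.

Let $T=\mathbb E\nabla^kf/k!$, with derivatives in the weak sense, so that $\|f_k\|^2_{L^2}=k!\|T\|^2$. This tensor has one output index and $k$ pairs of input indices, which we call slots. For a set $D$ of indices, let $T_D$ be the matrix whose rows are indexed by $D$ and whose columns are indexed by the rest.

Suppose the lemma fails. We then get a sequence with $n\to\infty$, fixed $k$ and $\|T\|$ bounded below, for which $\|T_{\{i\}}\|_2\to0$ at every input index $i$. This is because the terms involving $\mathbf v$ have squared norm at least $k!\|\mathbf v^\top T_{\{i\}}\|^2$. All limits below are along a free ultrafilter. Call $D$ a *$j$-cut* if it splits slot $j$ and no other slot.

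*Step 1. If $U$ is a bounded sequence of tensors with $\|U_D\|_2\to0$ for every $j$-cut $D$, then $\langle T,U\rangle\to0$.*

Write $\mathbf X=k^{-1/2}\sum_l\mathbf X_l$ with independent standard Gaussian summands. Integration by parts gives
$$\mathbb E\langle f,U[\mathbf X_1,\dots,\mathbf X_k]\rangle=k!\,k^{-k/2}\langle T,U\rangle .$$
Given the $\mathbf X_l$ with $l\ne j$, we have $U[\mathbf X_1,\dots,\mathbf X_k]=M\mathbf X_j$ for a linear map $M$ of rank at most $2n$. Let $\mathbf s\in\mathbb R^{2n}$ be an independent standard Gaussian vector, and put $\mathbf B=M^\top\mathbf s\in\mathbb R^{n\times n}$.

By Wick's formula, $\mathbb E\operatorname{tr}(\mathbf{BB}^\top)^2$ is a sum of $3^k$ contractions of four copies of $U$. In each of them, the indices that pair copies 1 with 2 and 3 with 4 form a $j$-cut $D$. Contracting those first and applying Cauchy–Schwarz bounds the term by $\|U_D^\top U_D\|^2\le\|U_D\|_2^2\|U\|^2$. Thus $\mathbb E\|\mathbf B\|_2\to0$.

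Fix $\epsilon>0$, and let $\Pi$ be the spectral projection of $M^\top M$ onto $[\epsilon/n,\infty)$. Then $\|M(I-\Pi)\|^2\le2\epsilon$ and $\Pi\preceq(n/\epsilon)M^\top M$. Comparing Gaussian covariances gives
$$\mathbb E\|\Pi\mathbf X_j\|_2\le\sqrt{n/\epsilon}\;\mathbb E\|\mathbf B\|_2=o(\sqrt n).$$
Resampling $\Pi\mathbf X_j$ therefore changes $f$ by $o(1)$ in $L^2$. It also makes $f$ uncorrelated with $M\Pi\mathbf X_j$. Hence $|\mathbb E\langle f,M\mathbf X_j\rangle|\le\sqrt{2\epsilon}+o(1)$, which proves Step 1.

*Step 2. Commuting projections.* Work in the Hilbert ultraproduct of the tensor spaces. Let $\mathcal K_D=\mathcal K_{D^c}$ be the closed span of the products $a\otimes b$ across $D$, and let $P_D$ be the orthogonal projection onto it. Then $U\perp\mathcal K_D$ exactly when $\|U_D\|_2\to0$.

Given another set $D'$, write $a=a'+a''$ and $b=b'+b''$ by projecting in the same way across the cuts induced by $D'$. Every resulting term of $a\otimes b$ other than $a'\otimes b'$ has a $D'$-flattening of vanishing spectral norm. Hence
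$$P_{D'}(a\otimes b)=a'\otimes b'\in\mathcal K_D\cap\mathcal K_{D\cap D'} .$$
So the projections commute, and $\mathcal K_D\cap\mathcal K_{D'}\subset\mathcal K_{D\cap D'}$.

*Step 3. Finding a leaf.* Take a nonzero component $T'$ of $T$ in a joint eigenspace of all the $P_D$. By Step 1, for each $j$ there is a $j$-cut $D_j$ with $T'\in\mathcal K_{D_j}$. By Step 2, $T'\in\mathcal K_D$ for every atom $D$ of the partition generated by $D_1,\dots,D_k$.

Form a graph with these atoms as vertices and the slots as edges. Every edge is a bridge, so the graph is a forest with at least two leaves. One leaf does not contain the output index, and so is a single input index $\{i\}$. This contradicts $P_{\{i\}}T=0$. ∎

**Theorem 1.** *Fix $\Lambda,\sigma,\delta>0$ and a modulus $\omega$. There is a number $Q$, independent of $N$, with the following property. Let $\mathbf L_0$ be any GSO, and let $\mathbf L=\mathbf L_0+\sigma(\mathbf X+\mathbf X^\top)/\sqrt{2N}$ with $\mathbf X$ standard Gaussian. Let $\Phi$ map symmetric matrices to $\mathbb R^N$, with*
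$$\|\Phi\|\le\Lambda\sqrt N,\qquad\|\Phi(\tilde{\mathbf L})-\Phi(\mathbf L)\|\le\sqrt N\,\omega(\|\tilde{\mathbf L}-\mathbf L\|_2).$$
*Then a procedure that knows $\Phi$ and $\mathbf L_0$, and accesses $\mathbf L$ only through $Q$ adaptive graph shifts, returns $\hat\Phi$ with $\|\Phi(\mathbf L)-\hat\Phi\|_N\le\delta$.*

*Proof.* We query influential directions greedily, as is done for variables in [14]. The procedure samples $\mathbf X-\mathbf X^\top$ itself, so one graph shift reveals both $\mathbf{Xv}$ and $\mathbf X^\top\mathbf v$.

After $r\le N/2$ orthonormal queries, the unrevealed block is a standard Gaussian matrix of size $n=N-r$. As a function of this block, $f=\Phi/(\Lambda\sqrt N)$ has the bound and continuity required by Lemma 1, with a fixed modulus. Stop if its conditional variance is below $\epsilon$. Otherwise query a direction given by Lemma 1 with $\epsilon$ in place of $\delta$, chosen measurably from a countable dense set.

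Consider the potential $\sum_k2^{-k}\|f_k\|_{L^2}^2\in[0,1]$. A query lowers the degree of every term that involves the revealed variables. It thus raises the conditional expectation of the potential by at least $2^{-k_0}c$. The probability of not having stopped after $Q'=\lceil2^{k_0}/(c\epsilon)\rceil$ queries is therefore at most $\epsilon$. At that point, the conditional mean of $f$ has mean squared error at most $2\epsilon$.

Take $\epsilon=\delta^2/(2\Lambda^2)$ and $Q=2\max(Q',n_0)$. If $N\le Q$, query a basis instead. ∎

The theorem applies to each fixed seed, so it needs neither equivariance nor regularity in the seed. It gives no explicit bound on $Q$, and does not limit the computation between shifts.

### 3.3 Permutation Equivariance

We expand equivariant maps in the diagram basis of [9, 10], with added labels for the seeds. Let $h_l$ be the orthonormal Hermite polynomials. Let $p_m$ be the orthonormal polynomials of $\xi$, so that $p_1(\xi)=\xi$.

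A *diagram* $\alpha$ is a rooted simple graph with $|\alpha|$ vertices, vertex labels $l_u\in\mathbb N_0^q$ and edge labels $m_e\ge1$. No isolated non-root vertex may have label $0$. Set
$$
Z_\alpha(i)=\big(|\mathrm{Aut}\,\alpha|\,N^{|\alpha|-1}\big)^{-1/2}\sum_{\iota}\prod_uh_{l_u}(x_{\iota(u)})\prod_ep_{m_e}(\xi_{\iota(e)}),
$$
where $\iota$ ranges over injections into $\{1,\dots,N\}$ that send the root to $i$. The signals $\mathbf Z_\alpha$ are orthogonal, and $\|\mathbf Z_\alpha\|_N\to1$. In particular, diagrams with cycles are not small in this normalization.

A *tree* is a connected acyclic diagram with all edge labels equal to $1$. Its *branches* are the subtrees rooted at the children of the root. Write $[S]$ for the tree with root label $0$ and the single branch $S$.

Let $X\in\mathbb R^q$ and $Y_S$, one for each tree $S$, be independent standard Gaussians. Identify a tree with root label $l$ and $m_S$ branches of type $S$ with the polynomial $h_l(X)\prod_Sh_{m_S}(Y_S)$. The trees then form an orthonormal basis of the algebra $\mathcal H$ of polynomials in these variables. Define the isometry $\mathsf AS=[S]=Y_S$. Its adjoint sends $[S]$ to $S$ and every other tree to zero. Extend $\mathbf Z[T]=\mathbf Z_T$ linearly to $\mathcal H$.

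The next lemma is the tree calculus of [8, 10]. We include a proof because of the seed labels.

**Lemma 2.** *The joint moments of the variables $Z[f](i)$ converge to those of the $f\in\mathcal H$. Moreover,*
$$
\mathbf Z[f]\odot\mathbf Z[g]\approx\mathbf Z[fg],\qquad \tfrac1N\langle\mathbf Z[f],\mathbf Z[g]\rangle\xrightarrow{L^2}\langle f,g\rangle,\qquad\mathbf W\mathbf Z[f]\approx\mathbf Z[(\mathsf A+\mathsf A^*)f].
$$

*Proof.* Expand $\mathbb E\prod_jZ_{T_j}(i)$ over tuples of injections. In a nonzero term every edge, and hence every non-root index, is used at least twice. Only tuples that use each such index exactly twice survive the normalization. By connectivity, each branch then coincides with a branch of another tree, and orthonormality forces their labels to agree. A matched pair of type $S$ contributes $|\mathrm{Aut}\,S|$. Since $|\mathrm{Aut}\,T|=\prod_Sm_S!\,|\mathrm{Aut}\,S|^{m_S}$, the limit is Wick's formula for $\mathbb E\prod_jT_j$.

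The first relation follows by taking the second moment of the difference. The second follows from the first, because $N^{-1}\sum_iZ_T(i)$ has second moment $O(1/N)$ unless $T$ is the constant polynomial.

For the third, expand $(\mathbf{WZ}_S)(i)$. The injections that avoid $i$ give $Z_{[S]}(i)$. The others send a non-root vertex $u$ to $i$, have weight $O(N^{-|S|/2})$, and have $|S|-1$ free indices. If $u$ is adjacent to the root, split the repeated edge as $\xi^2=(\xi^2-1)+1$. A resulting sum has second moment $O(1/N)$ whenever each free index occurs in a centered factor. The only exception is the term $1$ when $S=[R]$, which gives $(1-|R|/N)Z_R(i)$. ∎

We also need a simple case of the norm bounds for graph matrices [13].

**Lemma 3.** *Fix a connected simple graph with $v$ vertices, two of which are marked $a\neq b$. Let each edge carry a centered function of $\xi$, and each vertex a function of i.i.d. node variables independent of $\mathbf W$, all with finite moments. Let $M_{jk}$ be $N^{-(v-1)/2}$ times the sum of their products over injections with $a\mapsto j$ and $b\mapsto k$. Then $\mathbb E\operatorname{tr}(\mathbf{MM}^\top)^2=O(N)$.*

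*Proof.* The trace involves four copies of the graph. In a nonzero term each index lies in at least two copies, so there are at most $2v$ indices. Suppose there are exactly $2v$, so that each lies in exactly two copies. Every edge of the first copy is repeated, so adjacent vertices of that copy have the same partner copy. By connectivity all its vertices have the same partner. But the trace gives $a$ and $b$ different partners. There are thus at most $2v-1$ indices, and the total is $O(N^{2v-1-2(v-1)})$. ∎

For the rest of Section 3 we make two assumptions, both removed in Section 4.

**(A1)** $\xi=\sqrt{1-t}\,\zeta+\sqrt t\,g$, where $t>0$, $\zeta$ is bounded, and $g$ is an independent standard Gaussian.

**(A2)** $F(\mathbf x,\mathbf W)$ is equivariant and everywhere defined, with $\|F\|\le\Lambda'\sqrt N$ and
$$\|F(\mathbf x,\mathbf W)-F(\mathbf x',\mathbf W')\|\le\Lambda'\big(\|\mathbf x-\mathbf x'\|+\sqrt N\|\mathbf W-\mathbf W'\|_2\big).$$
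On $\{\|\mathbf W\|_2<2+\eta\}$, its Lipschitz constant in $\mathbf W$ is at most $\Gamma'\sqrt N$.

Put $c_\alpha=\mathbb E\langle F,\mathbf Z_\alpha\rangle/N$.

**Lemma 4.** *For every $\delta>0$ there is a finite set $\mathcal S$ of trees, depending only on $\delta,\Lambda',q$ and the law of $\xi$, such that $\limsup\|F-\sum_{T\in\mathcal S}c_T\mathbf Z_T\|_N\le\delta$. Any larger finite set also works.*

*Proof. Step 1. Reduction to finitely many diagrams.* The density $\nu$ of $\xi$ satisfies $-(\log\nu)'(w)=w/t+O(1)$. Integration by parts gives $\mathbb E[\xi^2f^2]\le C\,\mathbb E[f^2+f'^2]$. With Rellich's theorem, this makes the embedding $H^1(\nu)\subset L^2(\nu)$ compact. Polynomials are dense, so the projection $\Pi_d$ onto degree at most $d$ satisfies
$$\mathbb E(f-\Pi_df)^2\le\epsilon_d\,\mathbb Ef'^2,\qquad\epsilon_0<\infty,\quad\epsilon_d\to0.\tag{3}$$
The same holds for the Gaussian seeds. The case $d=0$ is the Poincaré inequality.

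The Jacobian of $F$ in $(\mathbf x,\xi)$ has $N$ rows and bounded spectral norm, so its squared Frobenius norm is at most $CN$. Expand $F$ in product orthonormal polynomials and sum (3) over the variables. The terms of degree above $d$ in some variable have mass at most $C\epsilon_dN$. The terms with more than $D$ variables have mass at most $C\epsilon_0N/D$. By equivariance, the remaining terms form a combination of finitely many $\mathbf Z_\alpha$. It remains to show that $c_\alpha\to0$ when $\alpha$ is not a tree.

*Step 2. Disconnected diagrams.* Let $U$ be a uniformly random set of nodes. Keep the injections that send the root component into $U$ and all other vertices into $U^c$. This gives $\mathbf Z_\alpha=C\,\mathbb E_U[Y\mathbf z]$. The signal $\mathbf z$ depends only on variables inside $U$, and $\mathbb E\|\mathbf z\|^2=O(N)$. The scalar $Y$ depends only on variables inside $U^c$, is centered, and has bounded variance.

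Given the variables inside $U$, the function $\langle F,\mathbf z\rangle$ is $C\|\mathbf z\|$-Lipschitz. The Poincaré inequality gives $|\mathbb E[Y\langle F,\mathbf z\rangle]|=O(\sqrt N)$. Hence $c_\alpha\to0$.

*Step 3. Connected diagrams that are not trees.* Choose an edge $ab$ whose label $m$ is at least $2$, or which lies on a cycle. Put $\tau(w)=\nu(w)^{-1}\int_w^\infty p_m\nu$. The bound on $(\log\nu)'$ shows that $\tau$ has polynomial growth. Also $\mathbb E[p_mf]=\mathbb E[\tau f']$, so $\mathbb E\tau=\mathbf 1_{m=1}$.

Integrate by parts in the variable on $ab$, and introduce independent uniform signs $s_i$. This gives
$$c_\alpha=CN^{-3/2}\,\mathbb E\big\langle\mathbf s,D_{\mathbf W}F[\mathbf M+\mathbf M^\top]\big\rangle .$$
Here $\mathbf M$ is formed from $\alpha$ as in Lemma 3, with $\tau$ on the edge $ab$ and the sign at the root.

Split $\tau=(\tau-\mathbb E\tau)+\mathbb E\tau$. The second part occurs only if $m=1$, and it then deletes an edge of a cycle. Both resulting graphs are connected, so Lemma 3 gives $\mathbb E\|\mathbf M\|_2=O(N^{1/4})$. By (A2),
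$$|c_\alpha|\le CN^{-1/2}\,\mathbb E\|\mathbf M\|_2=O(N^{-1/4}).\qquad∎$$

### 3.4 Depth

Define weights recursively by
$$d_T^2=\sum_{S\text{ branch of }T}(1+d_S)^2,$$
with branches counted with multiplicity. By induction, $d_T\ge\operatorname{height}(T)$ and $d_T^2\ge|T|-1$. The Poincaré inequality would charge a path of length $k$ a weight of order $k$. Spectral stability charges it $k^2$, because one perturbation of bounded spectral norm can act on all its edges coherently.

**Lemma 5.** *For every finite set $\mathcal S$ of trees, $\limsup\sum_{T\in\mathcal S}d_T^2c_T^2\le4\Gamma'^2$.*

*Proof.* Enlarge $\mathcal S$ so that it is closed under taking branches. Pass to a subsequence on which every $c_T$ converges, and let $c_T$ denote the limit. For each $S\in\mathcal S$ of height zero, add an independent Gaussian seed channel $y_S$, which $F$ does not use. Let $\mathcal H_0$ and $\mathcal H_1$ be the spans of the trees of total degree $0$ and $1$ in the new channels $\mathbf y$.

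*Step 1. An algebraic construction.* By induction on height, define a derivation $\partial$ and a linear map $\mathsf R$, both from $\mathcal H_0$ to $\mathcal H_1$:
$$
\partial X=0,\qquad\partial Y_S=\mathsf A(\partial S+\mathsf RS),\qquad
\mathsf RS=\begin{cases}y_S&S\in\mathcal S\text{ of height }0,\\ \partial S/d_S&\text{other }S\in\mathcal S,\\0&S\notin\mathcal S.\end{cases}
$$
Suppose that the vectors $\partial S+\mathsf RS$ are pairwise orthogonal up to some height. The corresponding $\partial Y_S$ are then independent centered Gaussians, independent of $\mathcal H_0$ and of the $y_S$. For trees $T,T'$ up to the next height, the chain rule gives
$$\langle\partial T,\partial T'\rangle=\mathbf 1_{T=T'}\sum_Sm_S(T)\,\|\partial S+\mathsf RS\|^2,\qquad\partial T\perp y_S .$$
This continues the induction. It also shows that $\|\partial T\|=d_T$ for $T\in\mathcal S$, and that $\|\mathsf R\|\le1$.

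Next, $\mathsf A^*\partial=(\partial+\mathsf R)\mathsf A^*$. On $T=Y_S$ this is the definition. On any other tree both sides vanish, since every $\partial T/\partial Y_S$ has mean zero. The finite-rank operator $\mathsf B=\mathsf{AR}-\mathsf{RA}^*:\mathcal H_0\to\mathcal H_1$ therefore satisfies $\|\mathsf B\|\le2$ and
$$\mathsf B+(\mathsf A+\mathsf A^*)\partial-\partial\mathsf A^*=\mathsf A(\partial+\mathsf R).\tag{4}$$

*Step 2. The graph perturbation.* Let $\mathbf B$ be the off-diagonal part of the finite sum
$$\frac1N\sum_{S}\big(\mathbf Z[\mathsf BS]\,\mathbf Z_S^\top+\mathbf Z_S\,\mathbf Z[\mathsf BS]^\top\big),$$
taken over the trees in $\mathcal H_0$. The removed diagonal has expected squared Frobenius norm $O(1/N)$. By Lemma 2 and $\mathcal H_0\perp\mathcal H_1$, we have $\mathbf{BZ}_S\approx\mathbf Z[\mathsf BS]$. For the same reasons, $\|\mathbf B\|_2\to\|\mathsf B\|\le2$ in probability, with bounded moments.

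Put $\mathbf s=\mathbf Z[\sum_{T\in\mathcal S}c_T\partial T]$ and $\mathcal E=\sum_{T\in\mathcal S}d_T^2c_T^2$, so that $\|\mathbf s\|_N^2\to\mathcal E$. For Lipschitz or polynomial functions $G(\mathbf x,\mathbf W)$, and sums of these, define
$$\mathcal J(G)=\tfrac1N\,\mathbb E\langle\mathbf s,D_{\mathbf W}G[\mathbf B]\rangle .$$
By (A2),
$$\limsup|\mathcal J(F)|\le2\Gamma'\sqrt{\mathcal E}.\tag{5}$$

*Step 3. The value of $\mathcal J$ on trees.* Define polynomial signals recursively, with entrywise products, by
$$\mathbf Q_S=\mathbf W\mathbf P_S-\mathbf P_{\mathsf A^*S},\qquad\mathbf P_T=h_l(\mathbf x)\prod_Sh_{m_S}(\mathbf Q_S).$$
The subtracted term is absent if $\mathsf A^*S=0$. Lemma 2 gives $\mathbf P_T\approx\mathbf Z_T$.

We claim that $D_{\mathbf W}\mathbf P_T[\mathbf B]\approx\mathbf Z[\partial T]$. If this holds up to the height of $S$, then Lemma 2 and (4) give
$$D_{\mathbf W}\mathbf Q_S[\mathbf B]\approx\mathbf Z[\mathsf BS+(\mathsf A+\mathsf A^*)\partial S-\partial\mathsf A^*S]=\mathbf Z[\partial Y_S].$$
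The chain rule completes the induction. Consequently, for every tree $T$ in $\mathcal H_0$,
$$\mathcal J(\mathbf P_T)\to d_T^2c_T\mathbf 1_{T\in\mathcal S}.\tag{6}$$

*Step 4. We have $|\mathcal J(G)|\le C\|G\|_N$, with $C$ independent of $G$ and $N$.* Let $V_i=(\sqrt N\,\mathbb E_{\mathbf y}[s_iB_{jk}])_{j<k}$. Integrating by parts in the Gaussian variables $g$ of (A1) gives
$$\mathcal J(G)=\frac1N\sum_i\mathbb E\langle V_i,\nabla_\xi G_i\rangle=\frac1{N\sqrt t}\sum_i\mathbb E\big[G_i\,(\langle g,V_i\rangle-\operatorname{div}_gV_i)\big].$$
For a polynomial field $V$ of degree $D$, Gaussian integration by parts also gives
$$\mathbb E(\langle g,V\rangle-\operatorname{div}_gV)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla_gV\|^2\le(D+1)\,\mathbb E\|V\|^2 .$$
It thus suffices to show that $\sum_i\mathbb E\|V_i\|^2=O(N)$.

Both $\mathbf s$ and $\mathbf Z[\mathsf BS]$ are linear in $\mathbf y$. Write them as $\mathbf{My}$ and $\mathbf M_S\mathbf y$. Each $N\times N$ block of $\mathbf M$ or $\mathbf M_S$ is a finite combination of two kinds of matrices. The first kind is covered by Lemma 3, with the root and the vertex carrying $\mathbf y$ as the marked vertices. The second kind occurs when these vertices coincide, and is diagonal with entries of bounded moments.

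Hölder's inequality for Schatten norms now gives $\mathbb E\|\mathbf{MM}_S^\top\|^2=O(N)$. By hypercontractivity,
$$\sum_i\mathbb E\|V_i\|^2\le\frac CN\sum_S\sum_{i,j,k}\mathbb E\big[(\mathbf{MM}_S^\top)_{ij}^2\,Z_S(k)^2\big]=O(N).$$

*Step 5. Conclusion.* By Lemma 4, $F$ is approximable by sums $\sum c_T\mathbf P_T$ over finite sets containing $\mathcal S$. Step 4 and (6) give $\mathcal J(F)\to\mathcal E$. Then (5) reads $\mathcal E\le2\Gamma'\sqrt{\mathcal E}$. ∎

## 4. Stable Generators and Graph Neural Networks

We now return to the general model (2), and first implement trees by GNNs.

**Lemma 6.** *Any finite family of signals $\mathbf Z_T$ of height at most $K$ is approximable by the last-layer channels of depth-$K$ GNNs that do not depend on $N$. If $\varphi$ is affine on $I$, order one suffices.*

*Proof.* We use induction on $K$, and carry $\mathbf x$ through all layers. By Lemma 2, $\mathbf Z_T$ agrees up to $\approx$ with a nodewise polynomial in $\mathbf x$ and the signals $\mathbf{WZ}_S-\mathbf Z[\mathsf A^*S]$, where $S$ ranges over the branches. These inputs have bounded moments, so a Lipschitz truncation of the polynomial has arbitrarily small error. This settles $K=0$. For $K\ge1$, fix the truncation. It remains to approximate $\mathbf{WZ}_S$ arbitrarily well with one bank of graph filters.

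Choose a polynomial $p$ with $p\circ\varphi$ uniformly close to the identity on $I$. If $\varphi$ is affine, take $p$ of degree one. By telescoping, $p(\mathbf L)-p(\varphi(\mathbf W))$ is a combination of the matrices
$$\mathbf L^j(\mathbf L-\varphi(\mathbf W))\varphi(\mathbf W)^k,\qquad j+k<\deg p .$$
By Lemma 2, $\varphi(\mathbf W)^k\mathbf Z_S$ is approximable by signals $\mathbf Z[f]$. Approximating $\kappa$ in $L^2$ by a polynomial and using Lemma 2 again, $\mathbf C(\mathbf x)\mathbf Z[f]$ is approximable by nodewise polynomials in $\mathbf x$.

Hence $\mathbf{WZ}_S$ is approximable by signals $p(\mathbf L)\mathbf Z_S+\sum_{j<\deg p}\mathbf L^jr_j(\mathbf x)$ with nodewise polynomials $r_j$. The induction hypothesis supplies their inputs to any accuracy. ∎

**Theorem 2.** *Fix a random graph model (2), the constants $q,\Gamma,\Lambda$, a depth $K\ge0$ and $\delta>0$. There is a GNN of depth $K$, whose hidden layers depend only on these data, with the following property. For every $(\Gamma,\Lambda)$-stable generator $\Phi$ there are bounded read-outs $\boldsymbol\theta_N$ such that*
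$$
\limsup_{N\to\infty}\Big(\frac1N\,\mathbb E\|\Phi(\mathbf x;\mathbf L)-\Psi(\mathbf x;\mathbf L)\|^2\Big)^{1/2}\le\frac{2\ell\Gamma}{K+1}+\delta.\tag{7}
$$
*If $\varphi$ is affine on $I$, then $\Psi$ is a $K$-hop network.*

*Proof.* Fix a small $\epsilon>0$. Truncate and standardize $\xi$, and mix in a small Gaussian. This gives a centered, unit-variance $\xi'$ that satisfies (A1), with $\mathbb E(\xi-\xi')^2\le\epsilon^2$. Let $\mathbf W'$ and $\mathbf Z_T'$ be the corresponding matrix and tree signals. Choose a symmetric Lipschitz $\kappa'$ within $\epsilon$ of $\kappa$ in $L^2$, with $\sup|\kappa'|\le\sup|\kappa|$, and let $\mathbf C'$ be its matrix.

Let $\pi$ be the projection onto $\mathcal X_N\cap\{\|\mathbf x\|\le2\sqrt{qN}\}$. Let $\varrho$ be the radial retraction onto $\{\|\mathbf W\|_2\le2+\eta\}$, which is $2$-Lipschitz. Define
$$F(\mathbf x,\mathbf W')=\Phi\big(\pi\mathbf x;\ \varphi(\varrho\mathbf W')+\mathbf C'(\mathbf x)\big).$$
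Since $\|\mathbf C'(\mathbf x)-\mathbf C'(\mathbf x')\|\le C\|\mathbf x-\mathbf x'\|/\sqrt N$, the map $F$ satisfies (A2) with $\Gamma'=\ell\Gamma$. The difference $\mathbf W-\mathbf W'$ is a scaled Wigner matrix, so (1) gives
$$\limsup\|\Phi-F\|_N\le\Gamma(2\ell+1)\epsilon .$$

Lemma 4 provides a finite set $\mathcal S$, independent of $\Phi$, with $\limsup\|F-\sum_{\mathcal S}c_T\mathbf Z'_T\|_N\le\epsilon$. Let $r=\mathbb E\xi\xi'$, so that $2(1-r)\le\epsilon^2$. By Lemma 5,
$$\Big\|\sum_{\mathcal S}c_T(\mathbf Z'_T-\mathbf Z_T)\Big\|_N^2\le2\sum_{\mathcal S}c_T^2(1-r^{|T|-1})\le\epsilon^2\sum_{\mathcal S}d_T^2c_T^2\le4\epsilon^2\ell^2\Gamma^2+o(1).$$
Thus
$$\limsup\Big\|\Phi-\sum_{\mathcal S}c_T\mathbf Z_T\Big\|_N=O(\epsilon).\tag{8}$$

Lemma 5 also gives
$$\limsup\sum_{T\in\mathcal S:\ \operatorname{height}(T)>K}c_T^2\le\frac{4\ell^2\Gamma^2}{(K+1)^2}.$$
Discard these trees. Implement the others by Lemma 6 with total error at most $\epsilon$, and use their $c_T$ as the read-out. It is bounded by Bessel's inequality, since $\|F\|\le\Lambda(1+2\sqrt q)\sqrt N$. Taking $\epsilon$ small proves (7). ∎

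The theorem has three notable features. (i) The depth is controlled by $\ell\Gamma$ alone, and does not depend on $\Lambda$. (ii) One set of hidden layers serves all $(\Gamma,\Lambda)$-stable generators. (iii) The read-out can be estimated from a single evaluation of $\Phi$. Indeed, by (8) and Lemma 2, the vector $(\mathbf z^K)^\top\Phi/N$ is within $O(\epsilon)+o(1)$ of $\boldsymbol\theta_N$ in mean.

We next apply the theorem to the dynamics of [1], with an arbitrary drift:
$$d\mathbf y_t=b_t(\mathbf y_t;\mathbf L)\,dt+\sigma\,d\mathbf w_t,\qquad\mathbf y_0\sim\mathcal N(\mathbf 0,\mathbf I).\tag{9}$$

**Corollary 1.** *Assume (2) with $\kappa=0$, and let $(\mathbf y_0,\mathbf w)$ be independent of $(\mathbf L,\mathbf W)$. Let $b$ be continuous, equivariant and one-sided Lipschitz with constant $m_b$. Suppose that on $\mathcal L$*
$$\|b_t(\mathbf y;\mathbf L)\|\le C_0(\sqrt N+\|\mathbf y\|),\qquad\|b_t(\mathbf y;\tilde{\mathbf L})-b_t(\mathbf y;\mathbf L)\|\le C_0(\sqrt N+\|\mathbf y\|)\|\tilde{\mathbf L}-\mathbf L\|_2,$$
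*where $m_b,C_0,\sigma$ do not depend on $N$. Fix $\delta>0$ and any polynomial reference filter $\mathbf H$. Then there is a flow $\dot{\mathbf z}_t=\mathbf H(\mathbf L)\mathbf z_t+u_t(\mathbf z_t;\mathbf L)$ such that one output channel satisfies*
$$\limsup_N\tfrac1N\,\mathbb E\,W_2^2\big(\operatorname{Law}(\mathbf y_1\mid\mathbf L),\operatorname{Law}(\mathbf z_1^{\rm out}\mid\mathbf L)\big)\le\delta^2 .$$
*The flow has a number of channels independent of $N$, each initially standard Gaussian or zero. The field $u_t$ is a one-layer GNN with time-dependent read-out.*

*Proof.* Replace $\mathbf w$ by its piecewise linear interpolation $\mathbf w^n$ on $n$ equal intervals, and call the solution $\mathbf y^n$. Put $\mathbf r=\sigma(\mathbf w-\mathbf w^n)$ and $\mathbf e=\mathbf y-\mathbf y^n-\mathbf r$. Then
$$\tfrac12\tfrac d{dt}\|\mathbf e\|^2\le|m_b|\,\|\mathbf e+\mathbf r\|^2+\|\mathbf r\|\,\|b_t(\mathbf y;\mathbf L)-b_t(\mathbf y^n;\mathbf L)\|.$$
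We have $\mathbb E\|\mathbf r_t\|^2=O(N/n)$, and both drifts have second moment $O(N)$. Grönwall's inequality gives $\|\mathbf y_1-\mathbf y_1^n\|_N^2=O(n^{-1/2})$.

The endpoint $\mathbf y_1^n$ is an equivariant function of $n+1$ Gaussian channels. By Grönwall's inequality it is a stable generator, with $\mathcal X_N=\{\|\mathbf y_0\|+\max_t\|\mathbf w^n_t\|\le3\sqrt N\}$ and $\Gamma$ independent of $n$. Theorem 2 approximates it by a GNN.

Give each layer of this GNN, and its output, its own block of channels, initially zero. Fill the blocks on successive time intervals. On its interval, a block moves with velocity equal to its layer map of the preceding block, times a smooth bump of integral one. Finally, include $-\mathbf H(\mathbf L)\mathbf z$ in $u_t$. The shared seeds provide the required coupling. ∎

## 5. Sharpness

In this section $\kappa=0$, and $\mathbf L=c\mathbf I-\mathbf W$ with probability tending to one. Thus $\ell=1$.

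### 5.1 Depth

**Proposition 1.** *For every $\Gamma>0$ and $K\ge0$ there is a $(\Gamma,\Gamma)$-stable generator $\Phi$ such that every $K$-hop network $\Psi$ with fixed hidden layers and bounded read-out satisfies*
$$\liminf\|\Phi-\Psi\|_N\ge\frac{\Gamma}{4(K+1)} .$$

*Proof.* Let $\beta=2(K+1)$ and $\Phi=(\Gamma/\beta)\cos(\beta(c\mathbf I-\mathbf L))\mathbf 1$. Duhamel's formula gives (1).

A $K$-hop network is approximable by combinations of trees of height at most $K$. Indeed, by Lemma 2 a graph shift raises the height by at most one. A Lipschitz nonlinearity can be approximated in Gaussian $L^2$ by a polynomial in the same variables $X,Y_S$. The convergence of moments in Lemma 2 transfers this approximation to the signals.

Let $U_k$ be the Chebyshev polynomials of the second kind. By Lemma 2, $U_k(\mathbf W/2)\mathbf 1$ agrees up to $\approx$ with the signal of the unlabelled path of height $k$. Expand $\cos(\beta\lambda)=\sum_k\gamma_kU_k(\lambda/2)$. The limiting error is then at least $(\Gamma/\beta)(\sum_{k>K}\gamma_k^2)^{1/2}$.

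Under the semicircle law, $\mathbb E[e^{\mathrm i\beta\lambda}U_k(\lambda/2)]=\mathrm i^k(k+1)J_{k+1}(2\beta)/\beta$, where $J_k$ is the Bessel function. Since $\sum_{k\ge1}J_k^2\le\frac12$,
$$\sum_{k\le K}\gamma_k^2\le\frac18,\qquad\sum_k\gamma_k^2=\frac12+\frac{J_1(4\beta)}{4\beta}\ge\frac38 .$$
The tail is at least $1/4$, which proves the claim. ∎

### 5.2 Distributional Stability

Condition (1) holds uniformly over the seeds in $\mathcal X_N$, as the synchronous coupling in [1] provides. It cannot be weakened to an average over seeds, nor to a bound in $W_2$.

**Proposition 2.** *Let $\xi$ be Gaussian. There is an equivariant family of Gaussian laws $\mu_{\mathbf L}$ with $W_2(\mu_{\tilde{\mathbf L}},\mu_{\mathbf L})\le\sqrt{3N}\,\|\tilde{\mathbf L}-\mathbf L\|_2$, such that every stable generator $\Phi$ satisfies*
$$\liminf_N\tfrac1N\,\mathbb E\,W_2^2\big(\mu_{\mathbf L},\operatorname{Law}(\Phi\mid\mathbf L)\big)\ge(\sqrt3-\sqrt2)^2 .$$

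*Proof.* Let $\chi(u)=(|u|-\sqrt{2/\pi})/\sqrt{1-2/\pi}$. Define $\mathbf V$ with zero diagonal and $V_{ij}=\chi(\sqrt NL_{ij})/\sqrt N$. Let $\bar{\mathbf V}$ be $\mathbf V$ with its eigenvalues clipped to $[-3,3]$. Let $\mu_{\mathbf L}$ be the law of $\mathbf y=(\mathbf I+\bar{\mathbf V})\mathbf g$, with $\mathbf g$ standard Gaussian. Clipping is a contraction in Frobenius norm. With a shared seed, therefore,
$$\mathbb E\|\tilde{\mathbf y}-\mathbf y\|^2\le3\|\tilde{\mathbf L}-\mathbf L\|^2\le3N\|\tilde{\mathbf L}-\mathbf L\|_2^2 .$$

Outside an event of vanishing probability, $\mathbf V$ is a Wigner matrix. Hence $\|\mathbf y\|_N^2\to2$ and $\mathbb E\langle\mathbf y,\mathbf{Vy}\rangle/N\to2$.

In contrast, $\mathbb E\langle\mathbf Z_S,\mathbf{VZ}_T\rangle/N\to0$ for all trees $S,T$. To see this, note that $\chi$ is orthogonal to $1$ and $\xi$. A nonzero term containing $\chi(\xi_{ij})$ must therefore use the edge $ij$ in both trees. Every other index must also occur in both. This leaves $O(N^{(|S|+|T|)/2})$ terms, each of weight $O(N^{-(|S|+|T|+1)/2})$. By (8), it follows that $\mathbb E\langle\Phi,\mathbf V\Phi\rangle/N\to0$.

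Take any coupling given $\mathbf L$, and let $\Delta$ be a limit point of $\|\mathbf y-\Phi\|_N$. Comparing the two quadratic forms and using $\|\mathbf V\|_2\to2$ gives $2\le2\Delta(2\sqrt2+\Delta)$. Thus $\Delta\ge\sqrt3-\sqrt2$. ∎

## 6. Conclusion

On the random graphs (2), equivariance and size-independent Lipschitz stability characterize GNN generators up to approximation. Any architecture with these properties is reproduced by a GNN with error $O(\Gamma/K)$, and this rate is optimal for $K$-hop networks on Wigner graphs. The constant that measures robustness thus also bounds the useful depth. Some Wasserstein-stable families of distributions lie outside this class, so the hypotheses behind existing stability bounds restrict what can be generated. Our results are averaged over the graph, give no explicit bound on the width, and do not cover sparse graphs or unobserved communities.
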